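# The cost per trial of learning additive spline models online

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbster showed that an online learner using an additive spline kernel of order $d-1$ on $c$ coordinates can process a trial in $O(cd\log m)$ steps after $m$ updates. We determine how far this can be improved for $d\ge2$. First, we reduce the amortized time to $O(cd\log m/\log d)$ for $m\ge d$, and reduce it further when updates are rare. Second, we prove matching lower bounds for deterministic programs with exact real arithmetic. For $\ell$ trials with at most $m$ updates, where $128d\le m\le\ell$, the best implementation of Herbster's regression algorithm takes
$$\Theta\Big(c\,d\,\frac{\log \ell}{\log(d\ell/m)}+c\log m\Big)$$
amortized steps per trial. When $c\ge2$, the first term is needed even to reproduce the $\pm1$ predictions of the Kernel-Perceptron. Finally, we treat one coordinate with $w$-bit words and absolute error $2^{-w}$. If $\ell\ge128d$ and $w\ge C(\log\ell+d^2\log w)$ for a certain constant $C$, the amortized cell-probe complexity of maintaining the hypothesis is $\Theta(\min\{w,d\log\ell\}/\log d)$.

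## Introduction

An online kernel learner evaluates a sum $f=\sum_i\alpha_iK(p_i,\cdot)$ on every trial, and on some trials it adds a term. Herbster [7] observed that for certain kernels on the line, the parts of $K(p,\cdot)$ to the left and right of $p$ lie in spaces of finite dimension $d$. A balanced tree of $d$-vectors then supports both operations in $O(d\log m)$ steps per coordinate. His main example is the spline kernel.

The product $d\log m$ looks necessary, since partial sums need logarithmic time [14] and each sum here is a vector. In Part 1 we show that it is not. A single term can be evaluated much faster than an inner product of length $d$, and this pays for a tree of higher degree.

In Part 2 we show that the new bound is optimal, simultaneously in the order of the spline, the number of coordinates, the number of trials and the number of updates. The lower bound does not restrict how the hypothesis is represented. We then give a tight bound for finite words in one coordinate. To our knowledge, no earlier lower bound for this problem grows with the order of the spline.

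## 1 Faster evaluation of additive splines

Logarithms are to base 2, and all implied constants are absolute. A *real RAM* has real registers with $+,-,\times,\div$ and comparisons, and integer registers for addressing. It cannot convert a real to an integer.

Fix an order $z\ge1$ and put $d=z+1$. The spline kernel on $(0,\infty)$ is
$$K(p,q)=\sum_{j=0}^zp^jq^j+G(p,q),\qquad G(p,q)=\int_0^{\min(p,q)}(p-u)^z(q-u)^z\,du .$$
This is Equation (2) of [7] in integral form, and $d$ is its left and right dimension. For vectors we write $K(\boldsymbol p,\boldsymbol q)=\sum_{k=1}^cK(p_k,q_k)$. Define
$$\gamma_j=\frac{(-1)^{z-j}\,z!^2}{j!\,(2z+1-j)!}\quad(0\le j\le 2z+1),\qquad \kappa=\gamma_{2z+1}.$$
Then $16^{-z}\le|\gamma_j|\le1$, and by the binomial theorem
$$\kappa(x-p)^{2z+1}=\sum_{j=0}^{2z+1}p^j\psi_j(x),\qquad \psi_j(x)=-\gamma_jx^{2z+1-j}.\tag{1}$$

**Lemma 1.** *With $y_+=\max(y,0)$,*
$$K(p,x)=\sum_{j=0}^zp^j\big(x^j+\gamma_jx^{2z+1-j}\big)+\kappa\,(x-p)_+^{2z+1}.\tag{2}$$

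*Proof.* Expanding $(p-u)^z$ and using the beta integral gives
$$\int_0^x(p-u)^z(x-u)^z\,du=\sum_{j=0}^z\gamma_jp^jx^{2z+1-j}.$$
This equals $G(p,x)$ when $x\le p$. When $x>p$ we subtract the integral over $[p,x]$, which is $-\kappa(x-p)^{2z+1}$. ∎

The *moment vector* of a set $A$ of terms $(p,\alpha)$ is $\mu(A)=(\sum_A\alpha p^j)_{j=0}^{2z+1}$. The contribution of the first part of (2) to $f(x)$ is obtained in $O(d)$ steps from the moment vector of all the terms.

For the second part, a set $A$ lying to the left of $x$ can be handled in two ways. By (1), we may compute $\langle\mu(A),\psi(x)\rangle$ in $O(d)$ steps. Alternatively, we may compute each power by repeated squaring, in $O(|A|\log d)$ steps. Hence
$$B=\lceil d/\log d\rceil$$
separate terms cost no more than one moment vector. Note that $\max(2,d^{1/3})\le B\le d$. We can therefore let the prefix sums at a node fall $B$ insertions behind, as in Figure 1.

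---

**Structure** (parameter $F\ge B$). A search tree on the keys $p$ has all its leaves at the same depth. A leaf holds fewer than $2B$ terms, and an internal node has fewer than $2F$ children. Each node $v$ stores the current moment vector $\mu(v)$ of the terms below it. An internal node with children $v_1,v_2,\dots$ also stores vectors $S_1,S_2,\dots$ and a list. To *refresh* it, set $S_i=\sum_{j<i}\mu(v_j)$ for all $i$ and empty the list.

**Inserting $(p,\alpha)$.**

1. Follow the search path of $p$, adding $(\alpha p^j)_j$ to each $\mu(v)$. On descending from $v$ to its $i$th child, append $(p,\alpha,i)$ to the list of $v$. Put the term in the leaf.
2. Working upwards, split in half any leaf with $2B$ terms and any node with $2F$ children, creating a new root if needed. Compute $\mu$ for the new nodes.
3. Refresh each internal node that is new, has gained a child, or has $B$ list entries.

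**Evaluating $f(x)$.**

1. Compute $\psi(x)$, and compute the first part of (2) from $\mu(\text{root})$.
2. Follow the search path of $x$. On descending from $v$ to its $i$th child, add $\langle S_i,\psi(x)\rangle$. Also add $\kappa\alpha(x-p)^{2z+1}$ for each entry $(p,\alpha,j)$ of the list of $v$ with $j<i$.
3. Add $\kappa\alpha(x-p)_+^{2z+1}$ for each term in the leaf.

**Fig. 1.** A tree of moments with delayed prefix sums, for one coordinate

---

For $d\le m\le\ell$ define
$$H=\frac{\log\ell}{\log(d\ell/m)}=1+\frac{\log(m/d)}{\log(d\ell/m)} .$$
Thus $1\le H\le\log m/\log d$, with equality on the right when $\ell=m$.

**Theorem 1.** *Given $d\le m\le\ell$, a real RAM can perform any online sequence of at most $\ell$ evaluations and $m$ insertions in $O(c\ell(dH+\log m))$ steps, using $O(cm\log d)$ registers. Without knowing $\ell$ or $m$, it can achieve $O(cd\log m/\log d)$ amortized steps per operation.*

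*Proof.* Keep one tree per coordinate, with $F=B\lceil\ell/m\rceil$. The children of a node do not change between refreshes. So each term below $v_1,\dots,v_{i-1}$ is counted exactly once, either in $S_i$ or in the list. Terms to the right of the search path have $(x-p)_+=0$. This proves correctness.

Every internal node other than the root has at least $F$ children. Since $F\ge(d\ell/m)^{1/3}$, there are at most $2+\log_Fm=O(H)$ levels. A binary search in one node costs $O(\log\min(2F,m))$, so the searches along a path cost $O(\log m)$. Apart from splits and refreshes, the remaining work at each level is $O(d+B\log d)=O(d)$.

A split or refresh costs $O(Fd)$. Full lists cause at most $m/B$ refreshes on each level. The tree has $O(m/B)$ nodes, so there are $O(m/B)$ splits. The total cost of splits and refreshes is therefore $O(H(m/B)Fd)=O(H\ell d)$. Charging $S_i$ to $v_i$, each node uses $O(d)$ registers, for a total of $O(md/B)=O(m\log d)$.

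For the last claim take $F=B$. There are then $O(\log m/\log d)$ levels, each costing $O(d)$ amortized steps per operation. ∎

The theorem applies to any learner that evaluates its hypothesis and adds at most one term on each trial. The norm constraint of [7] is handled, as there, by a global scale factor. Only insertions need amortization in Theorem 1, whereas the bounds of [7] hold for every operation.

Delaying the prefix sums in a tree of high degree is an idea of Dietz [5], refined in [13, 14], where the pending changes are small integers packed into a word. Buffer trees [2] are related. Here a pending change is an arbitrary real term, and it is cheap because the kernel is cheaper than its feature expansion. The structures for local moments developed and compared by Lemire and Kaser [10] have bounds of order at least $d\log m$ for the slower operation. Maji, Berg and Malik [11] give a logarithmic evaluation method for the kernel $\min(p,q)$.

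## 2 Lower bounds

### 2.1 Preliminaries

A map is *piecewise continuous* if its domain is a countable union of relatively closed sets, on each of which the map is continuous. This class is closed under composition. It contains all continuous maps, all semialgebraic maps, and the floor function.

A *real probe program* is a deterministic program with countably many memory cells, each holding a real number. It carries out an operation by finitely many *probes*, each of which reads or writes one cell. Its next action, the address, the value written and the final answer are piecewise continuous functions of the arguments of the operation and the values read during it. Only the memory survives between operations. A real RAM is such a program with $O(1)$ probes per step. This remains true if the RAM is given further piecewise continuous instructions of bounded arity, such as $\exp$ or floor.

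We use two facts from topology. By Baire's theorem, if an open box is a countable union of relatively closed sets, one of them contains an open box. By invariance of domain, a nonempty open subset of $\mathbb R^n$ has no continuous injection into $\mathbb R^{n'}$ when $n'<n$.

### 2.2 Introduction

We use the information transfer method of Pătraşcu and Demaine [13, 14]. The tree over time, the use of a bit-reversal order, and the idea of asking the program to verify a given answer all come from their work on partial sums. Yu [16] obtained a bound for the sum of several partial sums. Ben-Amram and Galil [3] and Frandsen, Hansen and Miltersen [6] proved dynamic lower bounds for registers of infinite precision. Counting dimensions goes back to the theorems of Motzkin and Belaga on polynomial evaluation (see [8]), and appears in Abelson's work on communication [1].

The difficulty here is that a prediction is one number, or one bit, while we must charge it $\Omega(cd)$ cells on every level of the tree. We do so by showing that the cells used for one query also serve many nearby queries. They then determine a whole polynomial piece of the hypothesis, up to a constant, in each coordinate.

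**The hard sequence.** Let $N\ge M\ge16z$ be powers of two and put $\rho=N/M$. For $t=\sum_it_i2^i<N$ with binary digits $t_i$, let $\varphi(t)=\sum_it_i2^{-i-1}$. Define
$$J_t=\varphi(t)+\Big(0,\frac1{4N}\Big),\qquad I_t=\varphi(t)+\Big(\frac2{4N},\frac3{4N}\Big).$$
These intervals are pairwise disjoint. The sequence has rounds $t=0,\dots,N-1$. If $t=\rho s$ for an integer $s$, the round begins with insertion number $s$, at a point of $I_s^c$ and with weight $\pm1$. Every round ends with a query at a point of $J_t^c$.

Let $n\le N$ be a power of two. If $t$ runs through $n$ consecutive indices starting at a multiple of $n$, then each *bin* $[i/n,(i+1)/n)$ contains exactly one $I_t$ and exactly one $J_t$.

**Blocks.** Let $\Phi$ be the power of two with $2z\rho\le\Phi<4z\rho$, and let $h=\lfloor\log_\Phi(N/4)\rfloor$. Since $M\ge16z$, we have $h\ge1$, and hence
$$h\ge\frac{\log(N/4)}{2\log(4z\rho)}.\tag{3}$$
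For $0\le i\le h$, divide the rounds into consecutive *blocks* of length $4\Phi^i$. A block $v$ on a level $i<h$ is *late* if it lies in the second half of its parent $u$ on level $i+1$. The late blocks on each such level cover $N/2$ rounds.

For a run of a program, let $T_v$ be the set of cells that are read during $v$ at a moment when their latest write occurred in $u$ before $v$. A read contributes only to the largest block that contains it but not the write. Therefore
$$\text{number of probes}\ \ge\sum_{v\text{ late}}|T_v|.\tag{4}$$

**Groups.** Let $v$ be a late block of length $n$. Each of the $n$ bins contains one query of $v$. It also contains $\Phi/(2\rho)\ge z$ insertions from the first half of $u$. For $0\le i<n/4$, form a *group* consisting of the query in bin $4i$, exactly $z$ of these insertions in bin $4i+1$, and the query in bin $4i+2$. The $zn/4$ chosen insertions are called *free*.

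Let $a$ and $a'$ be two choices of positions for the free insertions, with all weights and all other insertions the same. Throughout $v$, the difference of the two hypotheses is a fixed additive function
$$g(\boldsymbol x)=f^a(\boldsymbol x)-f^{a'}(\boldsymbol x)=\sum_kg_k(x_k).$$
On each $J_t$, the function $g_k$ is a polynomial of degree at most $2z+1$.

**Lemma 2.** *Fix a group and a coordinate $k$. Let $g^-$ and $g^+$ be the polynomials that agree with $g_k$ on the left and right query intervals of the group. Suppose every nonconstant coefficient of $g^+-g^-$ has absolute value at most $\eta$. Then $|a_{sk}-a'_{sk}|\le\eta(16N)^{2z}$ for every insertion $s$ in the group.*

*Proof.* We omit $k$, and let $s$ and $s'$ range over the insertions of the group. These are the only free insertions between the two query intervals. By (1) and (2),
$$g^+(x)-g^-(x)=\sum_{j=0}^{2z+1}\Delta_j\psi_j(x),\qquad\Delta_j=\sum_s\alpha_s\big(a_s^j-(a'_s)^j\big).$$
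Thus $|\Delta_j|\le16^z\eta$ for $j\le2z$. Fix $s$ and put
$$Q(y)=\sum_jQ_jy^j=(y-a'_s)\prod_{s'\ne s}(y-a_{s'})(y-a'_{s'}).$$
This polynomial has degree $2z-1$, and $\sum_j|Q_j|\le4^z$. Since $\sum_jQ_j\Delta_j=\alpha_sQ(a_s)$, we obtain $|Q(a_s)|\le64^z\eta$. Distinct intervals $I_s$ are at least $1/(2N)$ apart, so $|Q(a_s)|\ge|a_s-a'_s|(2N)^{-2z}$. Combining the two inequalities proves the lemma. ∎

### 2.3 Lower bounds for regression and classification

We first consider a weak form of the problem on $(0,1)^c$. The operation $\mathrm{Insert}(\boldsymbol p)$ adds $\alpha K(\boldsymbol p,\cdot)$ to $f$, where the program itself chooses and reports $\alpha\in\{-1,1\}$. The operation $\mathrm{Test}(\boldsymbol x,\theta)$ reports whether $f(\boldsymbol x)\ge\theta$.

**Lemma 3.** *Let $128d\le m\le\ell$. Suppose a real probe program is correct on all sequences of at most $\ell/2$ operations, at most $m/4$ of which are insertions. Then it makes $\Omega(cd\ell H)$ probes on one of them.*

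*Proof.* Let $N$ and $M$ be the largest powers of two not exceeding $\ell/4$ and $m/4$. Use the hard sequence, taking the query at $\boldsymbol x_t$ to be $\mathrm{Test}(\boldsymbol x_t,f(\boldsymbol x_t))$ for the current $f$. The correct answer is always yes. The sequence is determined by the positions of its insertions and queries, which range over an open box.

By induction on $j$, this box is a countable union of relatively closed sets on each of which two things hold. The first $j$ actions, including their addresses and any reported signs, are constant. The values read and written in these actions are continuous functions of the positions. The induction uses that the thresholds are continuous once the earlier signs are fixed.

Every run is finite, so the sets on which the run has ended, taken over all $j$, cover the box. Baire's theorem gives an open box $U$ on which all actions, addresses and signs are constant and all stored values are continuous. In particular, every $T_v$ is constant on $U$.

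Fix a late block $v$ of length $n$ with parent $u$. Within $U$, vary the positions $a$ of the free insertions and the positions $X$ of the queries of $v$, and fix all other positions. Let $\Gamma(a)\in\mathbb R^{|T_v|}$ be the contents of $T_v$ at the start of $v$. This map is continuous and does not depend on $X$. We claim that it is injective.

Suppose $\Gamma(a)=\Gamma(a')$, and take any $X$. Form a hybrid sequence that follows $(a,X)$ until $v$ begins, and then follows $(a',X)$ through $v$, thresholds included. Consider a cell read during $v$ in the run $(a',X)$. Either it was last written during $v$, or it lies in $T_v$, or it has not been written since $u$ began. In the last case the same is true in the run $(a,X)$, and the two runs coincide before $u$.

By induction on the probes, the hybrid therefore reads the same values during $v$ as the run $(a',X)$. It reports the same signs and answers yes to every test. Its hypothesis is $f^a$, while its thresholds are the values $f^{a'}(\boldsymbol x_t)$. Correctness gives $g(\boldsymbol x_t)\ge0$ for all $t$ in $v$. Exchanging $a$ and $a'$ gives $g(\boldsymbol x_t)=0$.

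Each $\boldsymbol x_t$ ranges over an open box. So every $g_k$ is constant on a subinterval of $J_t$, and hence on all of $J_t$. Lemma 2 with $\eta=0$ gives $a=a'$, which proves the claim.

The vector $a$ has $czn/4$ coordinates, so $|T_v|\ge czn/4$. By (4), every run in $U$ makes at least $czhN/8$ probes. Finally, $N>\ell/8$, $\ell\ge256$ and $4z\rho<8d\ell/m$, so (3) gives $h=\Omega(H)$. ∎

The *projection algorithm for regression* [7, Fig. 2] starts from $f=0$ and predicts $\hat y=f(\boldsymbol x)$. If $|y-\hat y|\le\epsilon$, it does not update. Otherwise it adds the multiple of $K(\boldsymbol x,\cdot)$ that moves $f(\boldsymbol x)$ to the nearer end of $[y-\epsilon,y+\epsilon]$.

**Theorem 2.** *Let $c\ge1$, $d\ge2$ and $128d\le m\le\ell$. Consider deterministic real RAM programs that produce, online, the exact predictions of the projection algorithm for regression on every sequence with at most $\ell$ trials and $m$ updates. Their optimal worst-case total time is*
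$$\Theta\big(c\ell(dH+\log m)\big).$$
*The bound $\Omega(c\ell dH)$ holds for all real probe programs.*

*Proof.* The upper bound is Theorem 1, since $K(\boldsymbol x,\boldsymbol x)$ can be computed in $O(cd)$ steps.

To perform $\mathrm{Insert}(\boldsymbol p)$, present the pattern $\boldsymbol p$ and then the outcome $y=\hat y+\epsilon+K(\boldsymbol p,\boldsymbol p)$. This adds a term of weight 1. To perform $\mathrm{Test}(\boldsymbol x,\theta)$, present $\boldsymbol x$, compare $\hat y$ with $\theta$, and give the outcome $y=\hat y$. Lemma 3 yields $\Omega(c\ell dH)$.

For the remaining term, insert $\lfloor m/2\rfloor$ terms of weight 1 whose positions differ in every coordinate. They divide the domain into at least $(m/2)^c$ open boxes. The polynomials representing $f$ on these boxes are distinct, because the coefficient of $x_k^{2z+1}$ changes by $\kappa$ at each knot in coordinate $k$.

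From any memory state, the next prediction is computed by a binary tree of comparisons with a rational function of $\boldsymbol x$ at each leaf. Suppose every $\boldsymbol x$ uses fewer than $c\log(m/2)$ comparisons. Then there are fewer leaves than boxes. But in each box some leaf is reached on a set of positive measure, and its rational function must equal the polynomial of that box. This is a contradiction.

So some $\boldsymbol x$ needs at least $c\log(m/2)$ comparisons. Present such a pattern, with $y=\hat y$, on each of the remaining trials. There are at least $\ell/2$ of them. ∎

The *Kernel-Perceptron* starts from $f=0$. It predicts $+1$ if $f(\boldsymbol x)\ge0$ and $-1$ otherwise. After a mistake it adds $yK(\boldsymbol x,\cdot)$. An implementation need never compute the value $f(\boldsymbol x)$, so one might expect it to be faster.

**Theorem 3.** *Let $c\ge2$, $d\ge2$ and $128d\le m\le\ell$. Suppose a deterministic real RAM program produces, online, the $\pm1$ predictions of the Kernel-Perceptron on every sequence in $(0,\infty)^c$ with at most $\ell$ trials and $m$ mistakes. Then it takes $\Omega(c\ell dH)$ steps on some such sequence. This is tight when $\ell\le2^dm$.*

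*Proof.* We implement Insert and Test in $c-1$ coordinates, using the last coordinate to supply the threshold. Choose $\lambda>1$ with $\lambda^z<2<\lambda^{z+1}$, and let $L$ be large.

Begin with three patterns whose first $c-1$ coordinates equal 1 and whose last coordinates are $L,\lambda L,L$. Give them the labels $-1,+1,-1$. Since $K$ is positive and increasing in each argument, all three trials are mistakes. The hypothesis is now
$$-\sum_{k<c}K(1,x_k)+D(x_c),\qquad D(q)=K(\lambda L,q)-2K(L,q).$$

To insert $\boldsymbol p\in(0,1)^{c-1}$, present $(\boldsymbol p,1)$ with the label opposite to the prediction, and report this label as $\alpha$. Keep the sum $\sigma$ of the reported signs in one cell. If $f$ is the function on $c-1$ coordinates being maintained, the Perceptron's hypothesis at $(\boldsymbol x,q)$ is
$$f(\boldsymbol x)-\sum_{k<c}K(1,x_k)+D(q)+\sigma K(1,q).\tag{5}$$

For fixed $q$, and uniformly in $|\sigma|\le m$,
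$$L^{-(2z+1)}\big(D(Lq)+\sigma K(1,Lq)\big)\longrightarrow G(\lambda,q)-2G(1,q)\qquad(L\to\infty).$$
We have $G(p,q)\sim p^zq^{z+1}/(z+1)$ as $q\to0$, and $G(p,q)\sim p^{z+1}q^z/(z+1)$ as $q\to\infty$. By the choice of $\lambda$, the limit is negative at some $q_1$ and positive at some $q_2>q_1$. Thus, for large $L$, the function $D+\sigma K(1,\cdot)$ takes on $[Lq_1,Lq_2]$ every value of magnitude at most $(m+1)cK(1,1)$.

A test with $|\theta|>mcK(1,1)$ has a trivial answer. For any other test, let $q$ be the least point of $[Lq_1,Lq_2]$ with
$$D(q)+\sigma K(1,q)=\sum_{k<c}K(1,x_k)-\theta .$$
This $q$ is a semialgebraic function of $(\boldsymbol x,\theta,\sigma)$, so a real probe program may compute it. Present $(\boldsymbol x,q)$. Then (5) equals $f(\boldsymbol x)-\theta$, so the prediction answers the test. Give the predicted label, so that no update occurs.

The reduction adds three initial trials and $O(1)$ probes per operation. Since the RAM takes at least one step per trial, Lemma 3 gives the lower bound. If $\ell\le2^dm$, then $dH\ge\frac12\log m$, and Theorem 1 matches it. ∎

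When a constant fraction of the trials may cause updates, both algorithms thus cost $\Theta(cd\log m/\log d)$ per trial. For the regression algorithm, Theorem 2 also measures the value of the conservative updates emphasized in [7]. If $m\le\ell^{1-\delta}$ for a fixed $\delta>0$, the cost per trial is $\Theta(c(d+\log m))$, with constants depending on $\delta$.

### 2.4 Incorporating finite precision

**Cell-probe preliminaries.** The box $U$ in Lemma 3 may be extremely small, so that proof says nothing about a fixed precision. We now take $c=1$. Positions in $(0,1)$ and weights in $[-1,1]$ are given as multiples of $2^{-w}$. An evaluation must return $f(x)$ with absolute error at most $2^{-w}$.

A *cell-probe program* has $2^w$ cells of $w$ bits and may compute arbitrary functions between probes. It may be randomized. On each sequence of at most $\ell$ operations, we require that with probability at least $2/3$ all its answers are correct. We assume
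$$\ell\ge128d,\qquad w\ge C(\log\ell+d^2\log w)\tag{6}$$
for a sufficiently large absolute constant $C$.

In place of Baire's theorem we use a pigeonhole argument in the style of cell sampling [12], which Larsen [9] applied to polynomials over finite fields. Amortized forms of that method appear in [15, 4]. The separating set used below is a device from [14].

**The hard distribution.** Let $N=M$ be the largest power of two not exceeding $\min\{\ell/4,2^{w/(Cd)}\}$. By (6), $N>16d$. Let $b=\lfloor w/2\rfloor$, and let $R$ be the least power of two with
$$R\ge4d\,\big(12(100w)^z\big)^{16}.$$
Then $d\log(16NR)=O(w/C)$, so for large $C$
$$(16NR)^{4d}\le2^{w/2}.\tag{7}$$

In the hard sequence, give every insertion weight 1. Choose its position uniformly from the first $2^b$ multiples of $1/(8N2^b)$ in $I_s$. Choose each query uniformly from the first $R$ multiples of $1/(8NR)$ in $J_t$. All choices are independent. By (7), all these points are multiples of $2^{-w}$.

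**Lemma 4.** *Assume (6) and put $\delta=1/1000$. A cell-probe program makes more than $\delta zhN$ expected probes during this sequence. This remains true if independently chosen operations precede and follow it, with at most $\ell$ operations in all.*

*Proof.* Put $\tau=\delta zh$, so that $\tau\le w/C$. Suppose that the expected number of probes is at most $\tau N$. We will describe many choices of the free insertions with too few bits.

*Choosing a block.* For a late block $v$ with parent $u$, let $r_v$ and $r_u$ count the probes made in $v$ and in $u$. Put
$$Z_v=\frac{|T_v|}{2\delta z}+\frac{r_v}{2\tau}+\frac{r_u}{\tau\Phi}.$$
When summed over the late blocks, each of the three terms has expectation at most $hN/2$. For the first term this follows from (4). For the other two it holds because there are $h$ levels and each parent has $\Phi/2$ late children.

The lengths of the late blocks also sum to $hN/2$. So some late block $v$, of length $n$, has $\mathbb E Z_v\le3n$. By Markov's inequality and $\Phi<4z$, with probability at least $1/3$ all answers are correct and
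$$|T_v|\le18\delta zn,\qquad r_v\le18\tau n,\qquad r_u\le36\tau zn.\tag{8}$$
Call such a run *good*.

As before, let $a$ denote the positions of the free insertions and $X$ those of the $n$ queries of $v$. Fix the coins and all other inputs so that at least a third of the pairs $(a,X)$ are good. Call $a$ *typical* if at least a sixth of the $X$ are good with it. At least a sixth of the $2^{bzn/4}$ choices of $a$ are typical.

*Many queries use the same cells.* Let $a$ be typical, and let $W(a)$ be the set of cells written in $u$ before $v$. This set does not depend on $X$, and $|W(a)|\le36\tau zn\le36wzn$. In a good run, $T_v$ is a subset of $W(a)$ of size at most $zn$. There are at most $(36ew)^{zn}\le(100w)^{zn}$ such subsets. Hence there is a set $\mathcal X(a)$ of query vectors, of density at least $\frac16(100w)^{-zn}$, whose runs are all good and have the same set $T_v=T(a)$.

Choose $X^1,\dots,X^{4d}\in\mathcal X(a)$ in turn. Say that a vector *repeats* at a query if its position there was used by an earlier vector. At each stage, the fraction of all vectors that repeat at more than $n/16$ queries is at most
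$$2^n(4d/R)^{n/16}\le6^{-n}(100w)^{-zn}.$$
This is less than the density of $\mathcal X(a)$. So we can choose every $X^i$ with at most $n/16$ repeats, for a total of at most $dn/4$.

A query that receives fewer than $2d$ distinct positions accounts for more than $2d$ repeats. There are thus at most $n/8$ such queries. Call a group *covered* if each of its two queries receives at least $2d$ distinct positions. At most $n/8$ groups are uncovered.

*Separating the other cells.* Let $P(a)$ be the set of cells probed during $v$ in the $4d$ runs $(a,X^i)$. By (8), $|W(a)\cup P(a)|\le108d\tau n$. Say that a set $\mathcal S$ of cells *separates* $a$ if it contains $W(a)$ and is disjoint from $P(a)\setminus W(a)$. A uniformly random set does so with probability at least $2^{-108d\tau n}$. Fix a set $\mathcal S$ that separates at least
$$\tfrac16\,2^{bzn/4-108d\tau n}\tag{9}$$
typical choices of $a$.

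*Describing $a$.* The *description* of such an $a$ consists of:

1. the addresses of $T(a)$, with their contents at the start of $v$;
2. the vectors $X^1,\dots,X^{4d}$;
3. the positions of the free insertions in the uncovered groups.

Suppose that $a$ and $a'$ have the same description. We claim that the runs $(a,X^i)$ and $(a',X^i)$ agree throughout $v$. Otherwise, consider the first read in $v$ that returns different values. Both runs read the same cell, and neither has written it during $v$. If the cell is outside $\mathcal S$, it is in neither $W(a)$ nor $W(a')$, so both runs see its contents from before $u$. If it is in $\mathcal S$, then separation places it in $W(a)$, and hence in $T(a)$. Its contents are then part of the description. Both cases are contradictions, which proves the claim.

The two runs give the same answers during $v$, and both are correct. So $|g|\le2^{1-w}$ at every position in every $X^i$. In a covered group, each of $g^-$ and $g^+$ has degree at most $2d-1$ and satisfies this bound at $2d$ points of $(0,1)$ that are at least $1/(8NR)$ apart. By Lagrange interpolation, the coefficients of $g^+-g^-$ have absolute value at most
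$$2\cdot2d\cdot2^{1-w}(16NR)^{2d-1}\le2^{-w}(16NR)^{2d}.$$
For the insertions of this group, Lemma 2 and (7) give
$$|a_s-a'_s|\le2^{-w}(16NR)^{4d-2}<\frac1{8N2^b}.$$
The right-hand side is the grid spacing, so $a_s=a'_s$. The uncovered groups agree by item 3. Therefore $a=a'$.

*Counting.* Item 1 has at most $(2^{2w}+1)^{18\delta zn}\le2^{54\delta wzn}$ values. Item 2 has at most $R^{4dn}$ values, and it determines which groups are uncovered. Item 3 then has at most $2^{bzn/8}$ values. The product of these three numbers is at least (9). Take logarithms, divide by $zn$, and use $d\le2z$ to obtain
$$\frac b8\le54\delta w+216\tau+8\log R+1=0.054\,w+O(w/C).$$
Since $b/8\ge(w-1)/16$, this is false for large $C$. ∎

**Theorem 4.** *Let $c=1$ and $d\ge2$, and assume (6). The optimal amortized cost of $\ell$ insertions and evaluations, with $w$-bit words and absolute error $2^{-w}$, is*
$$\Theta\Big(\frac{\min\{w,\ d\log\ell\}}{\log d}\Big)$$
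*per operation. The upper bound holds on a deterministic word RAM. The lower bound holds for the expected probes of randomized cell-probe programs, even when all weights equal 1.*

*Proof.* For the lower bound, concatenate $\lfloor\ell/(2N)\rfloor$ independent copies of the hard sequence and apply Lemma 4 to each. The cost per operation is $\Omega(dh)$. By (3), $h=\Omega(\min\{\log\ell,w/d\}/\log d)$.

For the upper bound, first run Figure 1 with $F=B$ in fixed-point arithmetic with $2w$ fractional bits. The quantities $\alpha p^j$, $x^j$, $\psi_j(x)$ and $\kappa\alpha(x-p)^{2z+1}$ lie in $[-1,1]$, and each is computed with error $O(d2^{-2w})$. Sums and inner products of them are computed exactly in $O(1)$ words. The final error is $O(\ell d^22^{-2w})$, which is at most $2^{-w-1}$ by (6). This gives $O(d\log\ell/\log d)$ amortized time.

To obtain $O(w/\log d)$, replace the search tree by the complete $B$-ary subdivision of $[0,1)$ of depth $E$, where $E$ is least with
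$$\ell B^{-E(2z+1)}\le2^{-w-1}.$$
Allocate a node from zero-initialized memory when an insertion first reaches it. There are no splits, and the next child is given by the next base-$B$ digit of the key.

An evaluation stops at a missing child and omits step 3 of Figure 1. Each omitted term has magnitude at most $B^{-E(2z+1)}$, so the additional error is at most $2^{-w-1}$. Since $E=O(1+w/(d\log d))$, the amortized time is $O(dE)=O(w/\log d)$. Both structures use $O(\ell w^2)$ cells, which fit in the memory by (6). ∎

For $w\ge d\log\ell$, Theorem 4 agrees with the bound for exact arithmetic. For the customary word size $w=\Theta(\log\ell)$ it gives $\Theta(\log\ell/\log d)$, and (6) then allows $d$ up to a constant multiple of $\sqrt{\log\ell/\log\log\ell}$. In this range a spline of higher order is cheaper to maintain, because knots close to the query have no visible effect at this precision.

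Three cases are not settled here: the Perceptron with one coordinate, finite precision with several coordinates, and words too short for (6).

## References

1. H. Abelson. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27(2):384–392, 1980.
2. L. Arge. The buffer tree: A technique for designing batched external data structures. *Algorithmica*, 37(1):1–24, 2003.
3. A. M. Ben-Amram and Z. Galil. Lower bounds for dynamic data structures on algebraic RAMs. *Algorithmica*, 32(3):364–395, 2002.
4. S. Bhattacharya, M. Henzinger, and S. Neumann. New amortized cell-probe lower bounds for dynamic problems. arXiv:1902.02304, 2019.
5. P. F. Dietz. Optimal algorithms for list indexing and subset rank. In *Proc. WADS*, 1989.
6. G. S. Frandsen, J. P. Hansen, and P. B. Miltersen. Lower bounds for dynamic algebraic problems. In *Proc. STACS*, 1999.
7. M. Herbster. Learning additive models online with fast evaluating kernels. In *Proc. COLT*, 2001.
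8. D. E. Knuth. *The Art of Computer Programming*, volume 2, Section 4.6.4. Addison-Wesley, third edition, 1997.
9. K. G. Larsen. Higher cell probe lower bounds for evaluating polynomials. In *Proc. FOCS*, 2012.
10. D. Lemire and O. Kaser. Hierarchical bin buffering: Online local moments for dynamic external memory arrays. arXiv:cs/0610128, 2006.
11. S. Maji, A. C. Berg, and J. Malik. Classification using intersection kernel support vector machines is efficient. In *Proc. CVPR*, 2008.
12. R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *Proc. FOCS*, 2010.
13. M. Pătraşcu and E. D. Demaine. Tight bounds for the partial-sums problem. In *Proc. SODA*, 2004.
14. M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 35(4):932–963, 2006.
15. O. Weinstein and H. Yu. Amortized dynamic cell-probe lower bounds from four-party communication. In *Proc. FOCS*, 2016.
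16. H. Yu. Cell-probe lower bounds for dynamic problems via a new communication model. In *Proc. STOC*, 2016. arXiv:1512.01293.
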